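# The Price of Flip-Invariance in Robust Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) can be defended against label flips by weighting each preference pair according to its features alone, so that no flip can change the weights. We ask how good the best such defense is, and what it loses by not reading the labels. For log-linear policies in dimension $d$ with logits bounded by $B$, we study the worst-case change in fitted preference probabilities per flipped label, as the flipped fraction tends to zero. This amplification is unbounded for hard and soft trimming. For optimal weights and $B\to0$, it equals the maximal projection constant $\lambda_d$ of Banach space theory, which is $4/3$ for $d=2$, the golden ratio for $d=3$, and of order $\sqrt d$ in general. For large $B$ it is $\frac12\sqrt{d-1}\cosh(B/2)+O(1)$. Recomputing the weights once from a pilot fit gives exactly $\lambda_d$ for every $B$, while unrestricted defenses achieve exactly $2d/(d+1)$. Among fixed weights, the efficiently computable Lewis weights are optimal up to an absolute constant, and their guarantee holds for binary labels and every budget.

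## 1 Introduction

Offline Reinforcement Learning from Human Feedback aligns a model using a fixed collection of pairwise comparisons. DPO (Rafailov et al., 2023) does this by minimizing a logistic loss over the policy. An attacker who reverses some comparisons can therefore steer the policy, and Yang, Xu and Lai (2026a) construct efficient attacks of this kind.

For log-linear policies, the size of the gradient change caused by a flip depends only on the features of the pair. Yang, Xu and Lai (2026b) use this in Trim-$K$ and Soft-Trim-$K$ Robust-DPO, which delete or downweight the $K$ pairs with the largest feature differences. Their weights are *flip-invariant*: the attacker cannot influence them, and training remains convex.

However, their analysis bounds the error of two particular weightings. It does not say which flip-invariant weights are best, or whether flip-invariance itself has a cost. Other guarantees for offline DPO leave this open as well. For a flipped fraction $\varepsilon$, Zhou, Wu and Orabona (2025) obtain a corruption term of order $\sqrt\varepsilon$ for general features, and of order $\varepsilon$ under a minimum-eigenvalue assumption. Both bounds are exponential in the range of the logits.

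We answer both questions. To first order, weighted DPO maps a label perturbation to a prediction error through a projection, so choosing weights means choosing a projection of small $\ell_1$ operator norm. Weights generate only a special family of projections. A fixed-point argument shows that this family nevertheless meets the worst-case bound for arbitrary projections. The resulting errors per flipped label are as follows.

| Defense | Worst-case amplification |
|---|---|
| DPO, Trim-$K$, Soft-Trim-$K$, with or without regularization | unbounded, already for $d=1$ |
| Best fixed weights, $B\to0$ | $\lambda_d$ |
| Best fixed weights, $B\to\infty$ | $\frac12\sqrt{d-1}\cosh(B/2)+O(1)$ |
| Best weights refreshed once, any $B$ | $\lambda_d$ |
| Best unrestricted defense, any $B$ | $2d/(d+1)$ |

**Main contributions:** (1) We determine the optimal amplification of fixed weights up to an absolute constant for all $d$ and $B$, and sharply at both ends of the range of $B$. (2) We prove that every $d$-dimensional subspace of $\ell_1^N$ has weighted least-squares projections of norm at most $\lambda_d+\delta$, for every $\delta>0$. This improves the bound $\sqrt d$ of Lewis (1978) to the best possible constant. (3) We give a deterministic guarantee for Lewis-weighted DPO that is linear in the number of flips and needs neither an eigenvalue assumption nor knowledge of the budget. (4) We show that refreshing the weights removes the exponential dependence on $B$, and that one refresh matches unrestricted defenses exactly when $d\le2$.

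**Additional related work:** Appendix A discusses uncertainty weighting, bounded-influence estimation and projection constants, and identifies the ideas borrowed from each.

## 2 Problem Formulation

### 2.1 Weighted Log-linear DPO

List each of the $N$ comparisons as $(x^i,y_1^i,y_0^i)$, ordering the two responses independently of the label. Set $o_i=1$ if $y_1^i$ is preferred and $o_i=0$ otherwise. Let the policy and the reference policy be log-linear in features $\psi$, and put $v_i=\psi(x^i,y_1^i)-\psi(x^i,y_0^i)$.

We write $\theta$ for the rescaled displacement $\beta(\theta-\theta_{\rm ref})$, where $\beta$ is the DPO temperature. The DPO logit is then $z_i(\theta)=\langle v_i,\theta\rangle$, and the fitted preference probability is $p_i(\theta)=\sigma(z_i(\theta))$ with $\sigma(z)=1/(1+e^{-z})$.

The *design* $V\in\mathbb R^{N\times d}$ has rows $v_i$. We assume that it has rank $d$ and no zero row, which loses no generality. Our results are invariant under rescaling $V$, so no bound on the features is needed.

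For weights $w\ge0$ and $W=\operatorname{diag}(w)$, the weighted DPO objective and its gradient are

$$
F_w(\theta;o)=\sum_i w_i\big[\log(1+e^{z_i(\theta)})-o_iz_i(\theta)\big],\qquad \nabla F_w(\theta;o)=V^\top W\big(p(\theta)-o\big).
$$

The labels enter only through $V^\top Wo$.

**Assumption 2.1 (Bounded logits).** The clean parameter $\theta^\star$ lies in $\Theta_B=\{\theta:\|V\theta\|_\infty\le B\}$, where $B>0$.

The training region of radius $R$ in Yang, Xu and Lai (2026b) is contained in $\Theta_{2\beta R}$. Put $c=\cosh(B/2)$, so that $c^{-2}\le4\sigma'\le1$ on $[-B,B]$. For $w>0$, let $\hat\theta_w(o)$ be the unique minimizer of $F_w(\cdot;o)$ over $\Theta_B$.

We measure error by

$$
\operatorname{dist}(\theta,\theta')=\|p(\theta)-p(\theta')\|_1 ,
$$

which has the same units as the number of flips. For $\beta=1$ and a uniform reference, it is the summed total variation distance between the two policies restricted to the compared responses. In general, that policy distance is at most $c^2\operatorname{dist}(\theta,\theta')/\beta$.

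### 2.2 Budgeted Attacks and Three Classes of Defenses

To separate the attack from sampling noise, we state exact constants in the *population model*. The clean labels are the Bradley–Terry probabilities $p(\theta^\star)$, so full-data clean DPO returns $\theta^\star$. The attacker presents any $\tilde o\in[0,1]^N$ with

$$
\|\tilde o-p(\theta^\star)\|_1\le K .
$$

This is the limit in which many annotators label each pair and $o_i$ is a vote frequency. The budget $K$ can be fractional, and $\varepsilon=K/N$ is the fraction of votes flipped.

The defender knows $(V,B,K)$ and maps $\tilde o$ to a parameter in $\mathbb R^d$. We compare three classes.

- **Static (st).** Choose $w\ge0$ before seeing the labels, and output any function of $V^\top W\tilde o$. This covers full-batch DPO, Trim-$K$ and Soft-Trim-$K$, with any regularization and stopping time.
- **Refreshed (re).** Choose $w^0>0$ and a map $\omega:\mathbb R^d\to(0,\infty)^N$ before seeing the labels. Minimize $F_{w^0}(\cdot;\tilde o)$ to obtain a pilot $\theta^0$, then output the minimizer of $F_{\omega(\theta^0)}(\cdot;\tilde o)$. Each minimization is over a prechosen compact convex set containing $\Theta_B$.
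- **Unrestricted (all).** Output any function of $\tilde o$.

For a class $\mathcal C$, define the minimax error and the *amplification* by

$$
\mathcal E_{\mathcal C}(V,B,K)=\inf_{\mathcal A\in\mathcal C}\ \sup_{\theta^\star,\tilde o}\ \operatorname{dist}(\mathcal A(\tilde o),\theta^\star),
\qquad
\Lambda_{\mathcal C}(d,B)=\sup_{N,V}\ \limsup_{K\downarrow0}\frac{\mathcal E_{\mathcal C}(V,B,K)}K .
$$

Our goal is to determine $\Lambda_{\rm st}$, $\Lambda_{\rm re}$ and $\Lambda_{\rm all}$.

## 3 Methods

Write $\|P\|=\max_i\|Pe_i\|_1$ for the $\ell_1$ operator norm. The *maximal projection constant* $\lambda_d$ is the supremum, over $d$-dimensional subspaces of real Banach spaces, of the least norm of a projection onto the subspace. It is known that

$$
\lambda_1=1,\quad\lambda_2=\tfrac43,\quad\lambda_3=\tfrac{1+\sqrt5}2,\quad\lambda_7=\tfrac52,\quad\lambda_{23}=\tfrac{14}3
$$

(Chalmers and Lewicki, 2010; Deręgowska and Lewandowska, 2023). The sequence is nondecreasing and satisfies $\sqrt{2d/\pi}\le\lambda_d\le\sqrt d$ (Rutovitz, 1965; Kadec and Snobar, 1971). Supporting lemmas are in Appendix B and proofs are in Appendix C.

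### 3.1 Error Linearization

Let $D_\theta=\operatorname{diag}(\sigma'(z_i(\theta)))$. The derivative of the weighted DPO predictions with respect to the labels is

$$
P_{w,\theta}=D_\theta V(V^\top WD_\theta V)^{-1}V^\top W .
$$

This is the projection onto the range of $D_\theta V$ along $\ker(V^\top W)$. The defender chooses its kernel, and the unknown parameter determines its range.

**Proposition 3.1 (Static defenses as projections).** For every design,

$$
\lim_{K\downarrow0}\frac{\mathcal E_{\rm st}(V,B,K)}K=\inf_{w>0}\ \sup_{\theta\in\Theta_B}\|P_{w,\theta}\| .
$$

If the range is known, the right weights always meet the bound $\lambda_d$.

**Theorem 3.2 (Optimal bound for weighted projections).** For every $X\in\mathbb R^{N\times d}$ of rank $d$ and every $\delta>0$, there is a positive diagonal matrix $A$ such that

$$
\big\|X(X^\top AX)^{-1}X^\top A\big\|\le\lambda_d+\delta .
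$$

No smaller constant can replace $\lambda_d$. In particular, for every $\theta$ there is $w>0$ with $\|P_{w,\theta}\|\le\lambda_d+\delta$.

### 3.2 Lewis-Weighted Robust-DPO

Trimming can fail because the attacker moves to the next largest pairs.

**Proposition 3.3 (Trimming has unbounded amplification).** Let $B\ge1$, and let $K\ge1$ and $N\ge3K$ be integers. There is a design with $d=1$ on which DPO, Trim-$K$ and Soft-Trim-$K$ all have worst-case error at least $0.23\sqrt{KN}$. This holds for every soft-trimming temperature, regularization strength and stopping time.

A better rule gives every pair the same weighted impact, measured in the geometry of the weighted data. The *Lewis weights* of $V$ are the solution $w>0$ of

$$
w_i\|v_i\|_{H^{-1}}=1\quad(i\le N),\qquad H=\sum_jw_jv_jv_j^\top , \tag{1}
$$

where $\|v\|_A^2=v^\top Av$. In the sampling literature this name is given to the reciprocals $1/w_i$.

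The iteration $w_i\leftarrow1/\|v_i\|_{H^{-1}}$ contracts the metric $\|\log w-\log w'\|_\infty$ by a factor $1/2$ (Cohen and Peng, 2015). Hence the solution exists, is unique and depends continuously on $V$. Each step costs $O(Nd^2)$ operations. Taking a trace in (1) gives

$$
\sum_i1/w_i=\sum_iw_iv_i^\top H^{-1}v_i=d. \tag{2}
$$

*Lewis-DPO* outputs $\hat\theta_w(\tilde o)$ for these weights. Define

$$
C_1=\tfrac12\big(c+c^{-1}\big)\sqrt d,\qquad C_2=1+\tfrac12c\sqrt{d-1}.
$$

Let $C(d,B)=\min\{C_1,C_2\}$ if $c^2\ge d-1$, and $C(d,B)=C_1$ otherwise.

**Theorem 3.4 (Worst-case robustness of Lewis-DPO).** For every design and all $o,\tilde o\in[0,1]^N$,

$$
\operatorname{dist}\big(\hat\theta_w(\tilde o),\hat\theta_w(o)\big)\le C(d,B)\,\big\|V^\top W(\tilde o-o)\big\|_{H^{-1}}\le C(d,B)\,\|\tilde o-o\|_1 .
$$

This statement is deterministic and assumes no model for the labels. On the design of Proposition 3.3 it gives error at most $K$. Under Bradley–Terry sampling it also controls the error on clean data.

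**Corollary 3.5 (Binary labels).** Let $o_i\sim\operatorname{Bernoulli}(p_i(\theta^\star))$ independently. With probability at least $1-\delta$, simultaneously for all $K$ and all $\tilde o$ obtained from $o$ by at most $K$ flips,

$$
\frac1N\operatorname{dist}\big(\hat\theta_w(\tilde o),\theta^\star\big)\le C(d,B)\left(\frac KN+\frac{1+\sqrt{2\log(1/\delta)}}{2\sqrt N}\right).
$$

### 3.3 Optimal Static Weights

**Theorem 3.6 (Amplification of static defenses).** For all $d\ge1$ and $B>0$,

$$
\max\big\{\lambda_d,\ \tfrac16c\sqrt{d-1}\big\}\le\Lambda_{\rm st}(d,B)\le C(d,B).
$$

Moreover, for fixed $d$:

1. If $\lambda_d\sinh^2(B/2)<1$, then $\Lambda_{\rm st}(d,B)\le\lambda_d/(1-\lambda_d\sinh^2(B/2))$. Hence $\Lambda_{\rm st}(d,B)\to\lambda_d$ as $B\to0$.
2. As $B\to\infty$,
$$
\tfrac12c\sqrt{d-1}-o(1)\le\Lambda_{\rm st}(d,B)\le\tfrac12c\sqrt{d-1}+1 .
$$

Thus no static weighting avoids the factor $e^{B/2}$ once $d\ge2$. Lewis-DPO is optimal up to an absolute constant, and for large $B$ it is optimal up to an additive $1+o(1)$.

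The factor $\sqrt d$ persists at finite budgets, until the guarantee meets that of undefended DPO at $\varepsilon\asymp1/d$.

**Proposition 3.7 (Finite budgets).** There is an absolute constant $\kappa>0$ such that, for $B\ge1$ and $0<\varepsilon\le1/4$,

$$
\kappa\min\{\sqrt d\,\varepsilon,\sqrt\varepsilon\}\le\sup_V\frac{\mathcal E_{\rm st}(V,B,\varepsilon N)}N\le c^2\min\{\sqrt d\,\varepsilon,\sqrt\varepsilon\},
$$

where the supremum is over designs with at most $d$ columns.

### 3.4 Refreshed Weights

Static weights lose the factor $e^{B/2}$ because they cannot depend on which pairs have saturated logits. A pilot fit supplies this information.

For an explicit rule, let $\bar w$ be the Lewis weights of $D_\theta V$, and put $a_i=\sigma'(z_i(\theta))$ and $g_i(\theta)=a_i\bar w_i$. Equations (1) and (2) become

$$
g_i\|v_i\|_{H_\theta^{-1}}=1,\qquad H_\theta=\sum_ig_ia_iv_iv_i^\top,\qquad\sum_i\frac{a_i}{g_i}=d. \tag{3}
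$$

**Theorem 3.8 (One refresh).** For all $d\ge1$ and $B>0$,

$$
\Lambda_{\rm re}(d,B)=\lambda_d .
$$

A Lewis-DPO pilot followed by the explicit rule $\omega=g$, fitted over $\Theta_{2B}$, has amplification at most $\sqrt d\le\sqrt{\pi/2}\,\lambda_d$.

In Theorem 3.8, how small the budget must be depends on $V$ and $B$. Weights that are consistent with their own fit remove the exponential factor at every budget.

**Theorem 3.9 (Self-consistent weights).** Let $K>0$ and $\omega_i(\theta)=g_i(\theta)+K$. For every $\tilde o\in[0,1]^N$ there is $\bar\theta\in\Theta_B$ with $\bar\theta=\hat\theta_{\omega(\bar\theta)}(\tilde o)$. If $\|\tilde o-p(\theta^\star)\|_1\le K$, every such $\bar\theta$ satisfies

$$
\operatorname{dist}(\bar\theta,\theta^\star)\le3\Big(1+2B+\sqrt{(1+2B)d}\Big)K .
$$

### 3.5 Unrestricted Defenses

**Theorem 3.10 (Amplification without flip-invariance).** For all $d\ge1$ and $B>0$,

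$$
\Lambda_{\rm all}(d,B)=\frac{2d}{d+1}.
$$

With one refresh, the price of flip-invariance is therefore exactly $\lambda_d(d+1)/(2d)$. This ratio equals one for $d=1,2$. It exceeds one for $d=3,4$ because $\lambda_4\ge\lambda_3>8/5$, and for $d\ge5$ because $\sqrt{2d/\pi}>2d/(d+1)$.

## 4 Conclusion

Flip-invariant weighting has two costs. The first is exponential in the logit range, is unavoidable for fixed weights when $d\ge2$, and disappears after one refresh. The second is the maximal projection constant, which one refresh cannot improve. Lewis weights attain both limits up to absolute constants.

The exact constants concern worst-case designs, error on the compared pairs, and the population model with a vanishing flipped fraction. The weights of Theorem 3.2 and the fit of Theorem 3.9 come from Brouwer's theorem, and we give no efficient algorithm for them. The exact value of $\Lambda_{\rm st}$ at intermediate $B$ remains open, and we have not evaluated the methods experimentally.

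## A Introduction: Additional Related Work

### A.1 Bandits and RLHF: Uncertainty Weighting

Weighting by inverse uncertainty is an established defense. He et al. (2022) use it for linear bandits. Ye et al. (2023) compute offline weights by an iteration that is essentially a capped, regularized form of (1). We do not claim the form of these weights as new.

Di, He and Gu (2025) apply such weights to flipped preferences in dueling bandits. For the sigmoid link their corruption term remains exponential in the logit range, and their matching lower bound uses a different link. Their results concern online regret and are not directly comparable to ours. Defenses whose weights depend on individual labels, such as that of Luo et al. (2026), belong to our unrestricted class.

### A.2 Robust Statistics: Bounded Influence

Flip-invariant weightings are Mallows-type estimators. Carroll and Pederson (1993) study logistic versions, including weights that depend on fitted probabilities. Amplification is a total variation analogue of the gross-error sensitivity of Hampel (1974).

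The closest precursor of our comparison is He and Simpson (1993), who show that locally linear estimators can lose a dimension-dependent factor in contamination bias relative to minimax estimators. To our knowledge, the exact constants above and the sharp dependence on $B$ are new.

### A.3 Banach Spaces: Projection Constants

The limit $B\to0$ of Theorem 3.4 recovers the projection bound of Lewis (1978). Basso (2021) constructs particular, nearly extremal subspaces whose orthogonal projections are nearly minimal, and we use them for lower bounds. Theorem 3.2 applies to every subspace. It combines the Chalmers–Lewicki formula with a fixed-point map of the kind used to prove existence of economic equilibria. The proof of Theorem 3.9 uses the self-concordance of the logistic loss, as in Bach (2010) and Faury et al. (2020).

## B Methods: Supporting Lemmas

**Lemma B.1 (Known results).**

(a) (Chalmers and Lewicki, 2009; see Theorem 1.1 of Deręgowska and Lewandowska, 2023.) If $Q$ is an orthogonal projection matrix of rank $d$, and $t\ge0$ has $\|t\|_2=1$, then $\sum_{i,j}t_it_j|Q_{ij}|\le\lambda_d$.

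(b) (Basso, 2021.) For every $\delta>0$, some $\ell_1^N$ has a $d$-dimensional subspace onto which every projection has norm at least $\lambda_d-\delta$.

(c) (Stewart, 1989.) For fixed $V$ of full column rank, the matrices $(V^\top WV)^{-1}V^\top W$ are bounded uniformly over positive diagonal $W$.

(d) (Kashin, 1977.) There is an absolute $\kappa_0>0$ such that each $\mathbb R^{2n}$ has an $n$-dimensional subspace on which $\|z\|_1\ge\kappa_0\sqrt n\,\|z\|_2$.

(e) (Bohnenblust, 1938.) In a $d$-dimensional normed space, a set of diameter $\rho$ lies in a closed ball of radius $d\rho/(d+1)$.

In (b) and (d) we may assume that no coordinate vanishes on the subspace. For (b), delete such coordinates. For (d), perturb the subspace slightly and decrease $\kappa_0$.

Call $w\ge0$ *admissible* if $V^\top WV$ is invertible. Then $P_{w,\theta}$ is defined. The next lemma is uniform in $w$, which matters because the weights may depend on the budget.

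**Lemma B.2 (Uniform linearization).** There is $M=M(V,B)$ such that the following hold for all admissible $w$.

(a) For $\theta,\theta'\in\Theta_B$, we have $\|P_{w,\theta}-P_{w,\theta'}\|\le M\|\theta-\theta'\|_2$.

(b) Let $\xi\in\mathbb R^N$, and suppose that the closed Euclidean ball of radius $M\|\xi\|_1$ around $\theta$ lies in the interior of $\Theta_B$. Then the ball contains a point $\theta'$ with

$$
V^\top Wp(\theta')=V^\top W\big(p(\theta)+\xi\big),\qquad\|p(\theta')-p(\theta)-P_{w,\theta}\xi\|_1\le M^2\|\xi\|_1^2 .
$$

*Proof.* Put $R_\theta=(V^\top WD_\theta V)^{-1}V^\top W$. Lemma B.1(c), applied to $WD_\theta$, bounds $R_\theta D_\theta$ for $w>0$, and by continuity for admissible $w$. The entries of $D_\theta^{-1}$ are at most $4c^2$, so $R_\theta$ is uniformly bounded on $\Theta_B$. The identity

$$
R_\theta-R_{\theta'}=R_\theta(D_{\theta'}-D_\theta)VR_{\theta'}
$$

shows that $R_\theta$ is uniformly Lipschitz. So is $P_{w,\theta}=D_\theta VR_\theta$, which proves (a).

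Enlarge $M$ so that $\|R_\theta\xi\|_2\le M\|\xi\|_1$ on $\Theta_B$. Solve $\dot\theta(t)=R_{\theta(t)}\xi$ with $\theta(0)=\theta$. Along this path,

$$
\frac d{dt}p(\theta(t))=P_{w,\theta(t)}\xi,\qquad V^\top Wp(\theta(t))=V^\top W\big(p(\theta)+t\xi\big). \tag{4}
$$

The speed is at most $M\|\xi\|_1$, so the path stays in the ball up to time 1. Take $\theta'=\theta(1)$, integrate the first identity and apply (a). ∎

The point $\theta'$ is stationary for the strictly convex function $F_w(\cdot\,;p(\theta)+\xi)$, so it is the global minimizer.

## C Methods: Proofs of Theoretical Results

Constants in $O(K^j)$ depend only on $V$ and $B$. We repeatedly use a two-point bound. If attacks on two clean parameters $\theta^+,\theta^-$ produce the same $V^\top W\tilde o$, then a static defense has error at least $\frac12\operatorname{dist}(\theta^+,\theta^-)$ on one of them.

### C.1 Proof of Proposition 3.1

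For the upper bound, fix $w>0$ and minimize $F_w(\cdot;\tilde o)$ over $\Theta_{2B}$. For small $K$, Lemma B.2(b) with $2B$ in place of $B$ gives error at most $K\|P_{w,\theta^\star}\|+O(K^2)$.

For the lower bound, suppose first that $w$ is not admissible. Then some $\theta$ has $WV\theta=0$ and $\|V\theta\|_\infty=B$. Since $Wp(\theta)=Wp(0)$, the error is at least $\frac12(\sigma(B)-\frac12)$, however small $K$ is.

Now let $w$ be admissible. Fix $B'<B$, and take $\theta\in\Theta_{B'}$ and $i\le N$. For small $K$, uniformly in $w,\theta,i$, Lemma B.2(b) with $\xi=\pm Ke_i$ gives points $\theta^\pm\in\Theta_B$. The attacked labels $p(\theta^\pm)\mp Ke_i$ lie in $[0,1]^N$, and both produce $V^\top Wp(\theta)$. The error is therefore at least

$$
K\|P_{w,\theta}e_i\|_1-M^2K^2 .
$$

Take the supremum over $i$ and $\theta$, then the infimum over $w$. Divide by $K$, let $K\downarrow0$, and then let $B'\uparrow B$ using Lemma B.2(a). By continuity, the infima over admissible and over positive weights agree. ∎

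### C.2 Proof of Theorem 3.2

For a positive probability vector $\mu$, put $t_i=\sqrt{\mu_i}$, $T=\operatorname{diag}(t)$ and $A=T^{-2}$. Let $Q$ be the orthogonal projection onto the range of $T^{-1}X$. Then

$$
P^\mu:=X(X^\top AX)^{-1}X^\top A=TQT^{-1}.
$$

The column norms $\gamma_i(\mu)=\|P^\mu e_i\|_1=t_i^{-1}\sum_jt_j|Q_{ji}|$ are continuous in $\mu$. By Lemma B.1(a),

$$
\sum_i\mu_i\gamma_i(\mu)=\sum_{i,j}t_it_j|Q_{ij}|\le\lambda_d .
$$

To turn this average bound into a bound on every column, define

$$
\Phi_i(\mu)=\frac{\delta/N+\mu_i\gamma_i(\mu)}{Z(\mu)},\qquad Z(\mu)=\delta+\sum_j\mu_j\gamma_j(\mu)\le\lambda_d+\delta .
$$

The probability vectors with all entries at least $\delta/(N(\lambda_d+\delta))$ form a nonempty compact convex set, and $\Phi$ maps this set continuously into itself. By Brouwer's theorem, $\Phi$ has a fixed point. There $\mu_iZ=\delta/N+\mu_i\gamma_i$, so $\gamma_i<Z\le\lambda_d+\delta$ for every $i$.

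Optimality of $\lambda_d$ is Lemma B.1(b). For the last claim, take $X=D_\theta V$ and $W=D_\theta A$. ∎

### C.3 Proof of Proposition 3.3

Let $v_i=1$ for $i\le3K$ and $v_i=\sqrt{K/N}$ otherwise. Up to normalization, each listed method has weights in $[0,1]$, and at least $2K$ indices have $v_i=w_i=1$.

For $\theta^\star=1$,

$$
0\le S:=\sum_iw_iv_i\big(p_i(1)-\tfrac12\big)\le\tfrac14\sum_iv_i^2\le K .
$$

Lower the labels of $2K$ such indices by $S/(2K)\le1/2$ each. This is a valid attack of cost $S$, and it produces $V^\top Wp(0)$. The opposite attack on $\theta^\star=-1$ produces the same value.

Concavity and symmetry give $|\sigma(z)-\frac12|\ge0.23|z|$ for $|z|\le1$. The error is therefore at least

$$
\tfrac12\operatorname{dist}(1,-1)=\sum_i\big(\sigma(v_i)-\tfrac12\big)\ge0.23\sqrt{KN}.\qquad∎
$$

### C.4 Proof of Theorem 3.4

Write $\theta=\hat\theta_w(o)$, $\tilde\theta=\hat\theta_w(\tilde o)$ and $G=\|V^\top W(\tilde o-o)\|_{H^{-1}}$. By (1), $G\le\|\tilde o-o\|_1$.

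Put $u=V(\tilde\theta-\theta)$, $q=p(\tilde\theta)-p(\theta)$ and $\rho=\|\tilde\theta-\theta\|_H$. We may assume $\rho>0$. Adding the first-order optimality conditions of the two fits gives

$$
\sum_iw_iq_iu_i\le\sum_iw_i(\tilde o_i-o_i)u_i\le G\rho . \tag{5}
$$

By the mean value theorem, $q_i=\tau_iu_i/4$ with $\tau_i\in[c^{-2},1]$. Set $\ell_i=1/w_i$ and $s_i=w_i|u_i|/\rho$. Equations (1) and (2) give

$$
0\le s_i\le1,\qquad\sum_i\ell_i=d,\qquad\sum_i\ell_is_i^2=1 .
$$

In this notation $\|q\|_1=\frac\rho4\sum_i\ell_i\tau_is_i$, and (5) says $\frac\rho4\sum_i\ell_i\tau_is_i^2\le G$. To prove $\|q\|_1\le CG$, it suffices to find $\alpha$ such that

$$
\tau(s-Cs^2)\le\alpha(1-ds^2)\qquad\text{for }s\in[0,1],\ \tau\in[c^{-2},1], \tag{6}
$$

because the right side sums to zero against $\ell$. By linearity in $\tau$, (6) reduces to

$$
s\le\alpha+(C-\alpha d)s^2\qquad\text{and}\qquad s\le\alpha c^2+(C-\alpha c^2d)s^2 . \tag{7}
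$$

For $C=C_1$, take $\alpha=1/(2c\sqrt d)$. The two right sides are

$$
\frac1{2c\sqrt d}+\frac{c\sqrt d}2s^2\qquad\text{and}\qquad\frac c{2\sqrt d}+\frac{\sqrt d}{2c}s^2 .
$$

Both are at least $s$ by the AM–GM inequality.

For $C=C_2$ with $r=d-1\ge1$ and $c^2\ge r$, take $\alpha=1/(2c\sqrt r)$. Then $\alpha d\le d/(2r)\le1$, so the first right side in (7) is at least $\frac1{2c\sqrt r}+\frac{c\sqrt r}2s^2\ge s$. Since $C_2=1+\alpha c^2r$ and $\alpha c^2\ge1/2$, the second equals

$$
\alpha c^2(1-s^2)+s^2\ge\tfrac12(1+s^2)\ge s .
$$

If $d=1$, the constraints force every $s_i=1$, so $\|q\|_1\le G=C_2G$. ∎

### C.5 Proof of Corollary 3.5

Let $G_0=\|V^\top W(o-p(\theta^\star))\|_{H^{-1}}$. By (1) and independence, $\mathbb EG_0^2\le N/4$. Changing one label changes $G_0$ by at most 1. McDiarmid's inequality then gives

$$
G_0\le\tfrac12\sqrt N+\sqrt{\tfrac N2\log(1/\delta)}
$$

with probability at least $1-\delta$. Any $K$ flips add at most $K$ to this norm. Apply Theorem 3.4 to $\tilde o$ and $p(\theta^\star)$, noting that $\hat\theta_w(p(\theta^\star))=\theta^\star$. ∎

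### C.6 Proof of Theorem 3.6

The upper bound $C(d,B)$ follows from Theorem 3.4, and it includes the upper bound in part 2. For the lower bound $\lambda_d$, let the range of $V$ be the subspace in Lemma B.1(b). Every $P_{w,0}$ is a projection onto it, so Proposition 3.1 applies.

**Small logits.** For any $V$, Theorem 3.2 gives $w$ such that $P=P_{w,0}$ has norm at most $\lambda:=\lambda_d+\delta$. Fix $\theta\in\Theta_B$ and $\xi\in\mathbb R^N$. Put $q=P_{w,\theta}\xi$ and $E=(4D_\theta)^{-1}$, whose diagonal entries lie in $[1,c^2]$.

The two projections have the same kernel, so $Pq=P\xi$. Also $Eq$ lies in the range of $V$, so $Eq=PEq=P\xi+P(E-I)q$. Hence

$$
\|q\|_1\le\|Eq\|_1\le\lambda\|\xi\|_1+\lambda(c^2-1)\|q\|_1 .
$$

Since $c^2-1=\sinh^2(B/2)$, part 1 follows from Proposition 3.1 as $\delta\downarrow0$.

**Large logits.** The remaining lower bounds are trivial for $d=1$. Let $r=d-1\ge1$, $\eta=1/(c\sqrt r)\le1$ and $m=2^r$. The design has $d$ clusters. Cluster $k$ consists of the $m$ rows

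$$
e_k+\eta\sum_{l\ne k}\epsilon_le_l,\qquad\epsilon_l\in\{-1,1\}.
$$

The cluster means are $e_1,\dots,e_d$, so the rank is $d$.

Given $w>0$, let cluster $j$ have the largest total weight, denoted $\Omega$. Take $\theta=Be_j\in\Theta_B$. The matrix $D=4D_\theta$ has entries $c^{-2}$ on cluster $j$ and $\tau=\cosh^{-2}(\eta B/2)$ elsewhere. Put $J=V^\top WDV$ and $\Delta^i=w_iJ^{-1}v_i$, so that $P_{w,\theta}e_i=DV\Delta^i$.

We first find a pair that has a large effect on its own logit. By the choice of $j$,

$$
J_{jj}\le c^{-2}\Omega+\tau\eta^2r\Omega=c^{-2}(1+\tau)\Omega .
$$

For $i$ in cluster $j$, Cauchy–Schwarz gives $v_i^\top J^{-1}v_i\ge\langle v_i,e_j\rangle^2/J_{jj}=1/J_{jj}$. Some such $i$ has $w_i\ge\Omega/m$. For this $i$ and $\Delta=\Delta^i$,

$$
m\langle v_i,\Delta\rangle\ge\frac{c^2}{1+\tau}. \tag{8}
$$

We next show that this effect spreads to the other clusters. For $k\ne j$, let $S_k$ be the mean of $|\langle v,\Delta\rangle|$ over cluster $k$, and put $S=\sum_{k\ne j}S_k$. Averaging $\langle v,\Delta\rangle$ and $\epsilon_j\langle v,\Delta\rangle$ over that cluster gives $S_k\ge|\Delta_k|$ and $S_k\ge\eta|\Delta_j|$. Therefore

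$$
\langle v_i,\Delta\rangle\le|\Delta_j|+\eta\sum_{k\ne j}|\Delta_k|\le\Big(\frac1{r\eta}+\eta\Big)S=\frac{c(1+c^{-2})}{\sqrt r}\,S. \tag{9}
$$

Combining (8) and (9), and using $\eta\le1/c$,

$$
\|P_{w,\theta}\|\ge\tau mS\ge\frac\tau{1+\tau}\cdot\frac{c\sqrt r}{1+c^{-2}}\ge\frac{c\sqrt r}{(1+c^{-2})\big(1+\cosh^2\frac B{2c}\big)} .
$$

Since $c\ge1+B^2/8\ge B/\sqrt2$, we have $\cosh^2\frac B{2c}\le\cosh^2(1/\sqrt2)<2$. The denominator is thus at most 6. As $B\to\infty$ it is $2+O(B^2/c^2)$, so the bound is $\frac12c\sqrt r-o(1)$. Proposition 3.1 completes the proof. ∎

### C.7 Proof of Proposition 3.7

**Upper bound.** Lewis-DPO has error at most $c\sqrt d\,K$. For unweighted DPO over $\Theta_B$, the first inequality in (5) still holds, with $w=\mathbf 1$ and $o=p(\theta^\star)$. Since $\|\tilde o-o\|_2^2\le K$ and $4|q_i|\le|u_i|\le4c^2|q_i|$,

$$
\|q\|_2^2\le\tfrac14\langle q,u\rangle\le\tfrac14\sqrt K\,\|u\|_2\le c^2\sqrt K\,\|q\|_2 .
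$$

Thus $\|q\|_1\le c^2\sqrt{KN}$. Use the better of the two defenses.

**Lower bound.** Let $n=\min\{d,\lfloor1/(4\varepsilon)\rfloor\}$, $N=2n$ and $K=\varepsilon N\le1/2$. Let the range of $V$ be the subspace in Lemma B.1(d). For any $w\ge0$, we find $\theta\in\Theta_1$, $t\in[0,1]$ and $i$ with

$$
V^\top Wp(\theta)=V^\top W\big(p(0)+tKe_i\big),\qquad\|V\theta\|_2\ge2K. \tag{10}
$$

If $w$ is not admissible, take $t=0$ and $\theta$ with $WV\theta=0$ and $\|V\theta\|_\infty=1$.

Otherwise, let $\Pi$ be the orthogonal projection onto the range of $WV$. Its trace is $n$, so $\|\Pi e_i\|_2^2\ge1/2$ for some $i$. Follow the path (4) from $0$ with $\xi=Ke_i$, stopping at time 1 or on reaching the boundary of $\Theta_1$. At the boundary, $\|V\theta\|_2\ge1\ge2K$. At time 1, we have $\Pi(p(\theta)-p(0))=K\Pi e_i$, so

$$
\|V\theta\|_2\ge4\|p(\theta)-p(0)\|_2\ge4K/\sqrt2\ge2K .
$$

This proves (10).

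The unattacked parameter $\theta$ and the attacked parameter $0$ cannot be distinguished. The error is at least

$$
\tfrac12\operatorname{dist}(\theta,0)\ge\tfrac{0.23}2\|V\theta\|_1\ge0.23\,\kappa_0\sqrt n\,K .
$$

Divide by $N$ and use $n\ge\min\{d,1/(8\varepsilon)\}$. ∎

### C.8 Proof of Theorem 3.8

**Upper bound.** Use Lewis-DPO as the pilot. On $\Theta_B$ we have $\|V(\theta-\theta')\|_1\le4c^2\operatorname{dist}(\theta,\theta')$, so Theorem 3.4 gives $\|\theta^0-\theta^\star\|_2=O(K)$.

Minimize the second objective over $\Theta_{2B}$. Both parts of Lemma B.2, with $2B$ in place of $B$, bound the error by

$$
K\|P_{\omega(\theta^0),\theta^0}\|+O(K^2).
$$

By Theorem 3.2 we may choose $\omega$ with $\|P_{\omega(\theta),\theta}\|\le\lambda_d+\delta$ for every $\theta$. No continuity of $\omega$ is needed, because Lemma B.2 is uniform in the weights.

For $\omega=g$, we have $P_{g(\theta),\theta}e_i=D_\theta V\Delta$ with $\Delta=g_iH_\theta^{-1}v_i$. By (3), $\|\Delta\|_{H_\theta}=1$, and Cauchy–Schwarz gives

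$$
\|D_\theta V\Delta\|_1\le\Big(\sum_j\frac{a_j}{g_j}\Big)^{1/2}\|\Delta\|_{H_\theta}=\sqrt d .
$$

**Lower bound.** Take $V$ from Lemma B.1(b), let $K$ be small, and fix any $w^0$ and $\omega$. Put $w=\omega(0)$ and choose $i$ with $\|P_{w,0}e_i\|_1\ge\lambda_d-\delta$.

Apply Lemma B.2(b) with weights $w^0$, base point $0$ and $\xi=-Ke_i$. It gives $\theta^\star$ with $\|\theta^\star\|_2\le MK$ such that the attack $\tilde o=p(\theta^\star)+Ke_i$ satisfies $V^\top W^0\tilde o=V^\top W^0p(0)$. The pilot is then exactly $0$, so the second fit uses $w$.

By Lemma B.2 at $\theta^\star$, the error of that fit is at least

$$
K\|P_{w,\theta^\star}e_i\|_1-M^2K^2\ge(\lambda_d-\delta)K-2M^2K^2 .
$$

Let $K\downarrow0$ and then $\delta\downarrow0$ in both bounds. ∎

### C.9 Proof of Theorem 3.9

The weights $\omega(\theta)$ are continuous in $\theta$, and the unique minimizer $\hat\theta_w(\tilde o)$ is continuous in $w>0$. Brouwer's theorem on $\Theta_B$ gives a fixed point.

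Let $\bar\theta$ be any fixed point, and evaluate $a_i,g_i,\omega_i$ there. Put

$$
u=V(\bar\theta-\theta^\star),\quad q=p(\bar\theta)-p(\theta^\star),\quad\rho=\|\bar\theta-\theta^\star\|_{H_{\bar\theta}},\quad b=1+2B,\quad T=\sum_i\omega_iq_iu_i .
$$

Every term of $T$ is nonnegative. We have $|u_i|\le2B$, and (3) gives $g_i|u_i|\le\rho$. First-order optimality of $\bar\theta$ yields

$$
T\le\sum_i\omega_i\big(\tilde o_i-p_i(\theta^\star)\big)u_i\le K(\rho+2BK).
$$

Since $|\sigma''|\le\sigma'$, integration gives

$$
a_i\big(1-e^{-|u_i|}\big)\le|q_i|\le a_i\big(e^{|u_i|}-1\big). \tag{11}
$$

The left side is at least $a_i|u_i|/(1+|u_i|)\ge a_i|u_i|/b$, so $T\ge\rho^2/b$. Hence $T\le K\sqrt{bT}+bK^2$, which implies $T\le3bK^2$.

Because $\omega_i\ge K$, the indices with $|u_i|>1$ contribute at most $T/K\le3bK$ to $\|q\|_1$. For the other indices, (11) gives $|q_i|\le2a_i|u_i|$, so $q_i^2\le2a_iq_iu_i$. By Cauchy–Schwarz and (3), their contribution is at most

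$$
\Big(\sum_i\frac{2a_i}{g_i}\Big)^{1/2}\Big(\sum_ig_iq_iu_i\Big)^{1/2}\le\sqrt{2dT}\le3\sqrt{bd}\,K .\qquad∎
$$

### C.10 Proof of Theorem 3.10

**Upper bound.** The set $\mathcal S=\{\theta\in\Theta_B:\|p(\theta)-\tilde o\|_1\le K\}$ contains $\theta^\star$ and has Euclidean diameter $O(K)$. Pick any $\theta_0\in\mathcal S$ and define the norm $|\Delta|=\|D_{\theta_0}V\Delta\|_1$. For points within $O(K)$ of $\theta_0$, Taylor's theorem gives

$$
\operatorname{dist}(\theta,\theta')=|\theta-\theta'|+O(K^2).
$$

So $\mathcal S$ has diameter at most $2K+O(K^2)$ in this norm. Output the center of the ball given by Lemma B.1(e). It lies within $O(K)$ of $\theta_0$, and its error is at most $\frac{2d}{d+1}K+O(K^2)$.

**Lower bound.** Compare $N=d+1$ responses around a cycle, so that the range of $V$ is $\{z:\sum_jz_j=0\}$. Let $k=K-K^2$, and define

$$
\tilde o=\Big(\frac12+\frac kN\Big)\mathbf 1,\qquad V\theta^i=4k\Big(\frac{\mathbf 1}N-e_i\Big)\quad(i\le N).
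$$

Since $\sigma(z)=\frac12+\frac z4+O(z^3)$, we have $\tilde o-p(\theta^i)=ke_i+O(K^3)$. For small $K$, the same labels $\tilde o$ are therefore a valid attack on every $\theta^i$.

Let $\hat\theta$ be the output on $\tilde o$. We may assume $\operatorname{dist}(\hat\theta,\theta^1)\le2K$, since otherwise the claim holds. Then the logits of $\hat\theta$ are $O(K)$ and sum to zero. The residual $h=\tilde o-p(\hat\theta)$ thus satisfies $\sum_jh_j=k+O(K^3)$.

Choose $i$ minimizing $h_i$, so that $h_i\le k/N+O(K^3)$. Then

$$
\operatorname{dist}(\hat\theta,\theta^i)\ge(k-h_i)+\sum_{j\ne i}h_j-O(K^3)\ge\frac{2d}{d+1}\,k-O(K^3).
$$

Divide by $K$ and let $K\downarrow0$. ∎
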